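\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\PP}{\mathrm{P}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rmi}{\mathrm{i}}
\newcommand{\bfM}{\mathbf{M}}
\newcommand{\bfm}{\mathbf{m}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\lf}{\lfloor}
\newcommand{\rf}{\rfloor}
\newcommand{\veps}{\varepsilon}

\title{A Short Proof of the Local Limit Theorem\\
for the Pitman-Yor Frequency Spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the local limit theorem of Maller and Shemehsavar
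for linear functionals $\sum_j f(j/n)M_{jn}$ of the Pitman-Yor frequency
spectrum ($0<\alpha<1$, $\theta>-\alpha$), taken jointly with the number of
blocks. A comparison with the generating function $1-(1-z)^\alpha$ reduces
the problem to dominated convergence. We obtain an asymptotic formula for
every bounded, almost everywhere continuous $f$ with $f(0+)=f(0)=0$. When
$\int_0^1y^{-\alpha-1}|f(y)|\rmd y<\infty$, the formula gives their limit if
and only if a certain Riemann sum converges to its integral. This is so when
$|f|$ is monotone near $0$, but an example shows that bounded variation is
not enough. Their limit laws for the numbers of large blocks follow.
\end{abstract}

\noindent{\bf Keywords:} Random partitions; frequency spectrum; Pitman-Yor
model; Sibuya distribution; local limit theorem.

\section{Introduction}\label{intro}

Random partitions describe the alleles in a genetic sample, the clusters in
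a data set and the components of a combinatorial structure. In each setting
one wants to know how many blocks of each size occur. For a random partition
of $\{1,\ldots,n\}$, write $M_{jn}$ for the number of blocks with $j$
elements, $\bfM_n=(M_{1n},\ldots,M_{nn})$ for the {\it frequency spectrum},
and $K_n=\sum_jM_{jn}$. Our notation follows \cite{MS}. The spectrum is of
{\it Gibbs type} if there are positive constants $q_j$ and $C_{nk}$ with
\begin{equation}\label{gibbs}
\PP(\bfM_n=\bfm,\,K_n=k)=C_{nk}\prod_{j=1}^n\frac{q_j^{m_j}}{m_j!},
\qquad \bfm\in A_{kn},\ 1\le k\le n.
\end{equation}
Here $A_{kn}$ consists of the vectors of nonnegative integers with
$\sum_jm_j=k$ and $\sum_jjm_j=n$.

For the Pitman-Yor model \cite{PY}, Maller and Shemehsavar
\cite[Theorem 3.1]{MS} find the limiting moment generating function (mgf) of
$\sum_jf(j/n)M_{jn}$ on the event $\{K_n=\lf xn^\alpha\rf\}$. Our purpose is
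to give a simpler proof. Throughout, $f$ is a real function on $[0,1]$ such
that
\begin{equation}\label{class}
f\text{ is bounded and almost everywhere continuous, and }
\lim_{y\downarrow0}f(y)=f(0)=0.
\end{equation}
This class contains the functions of bounded variation considered in
\cite{MS}. The limit itself needs a further condition at $0$, which we
determine exactly.

The difficulty is that the mgf involves tilted weights $q_je^{\nu f(j/n)}$.
These change with $n$, so the local limit theorem for a fixed distribution
does not apply directly. However, they are at least $\veps q_j$ for a fixed
$\veps>0$, and the $q_j$ have an explicit generating function. After this
fixed part is subtracted, the triangle inequality bounds the relevant Fourier
integrand over its whole range, uniformly in $n$; see \eqref{key}.

Section \ref{gen} records an identity for Gibbs-type partitions, and Section
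\ref{py} states the Pitman-Yor results. They are proved in Section
\ref{proofs} from two lemmas, whose proofs are in the Appendix.

\section{Gibbs-Type Partitions}\label{gen}

Given $\nu\in\R$ and $\bfu_n=(u_{1n},\ldots,u_{nn})\in\R^n$, put $u_{jn}=0$
for $j=0$ and for $j>n$, and form the power series
\begin{equation}\label{W}
W_n(z)=\sum_{j\ge1}q_je^{\nu u_{jn}}z^j .
\end{equation}
We write $[z^n]$ for the coefficient of $z^n$.

\begin{theorem}\label{coef}
If \eqref{gibbs} holds, then for $1\le k\le n$
\begin{equation}\label{mgf}
\EE\big(\exp(\nu\bfu_n^T\bfM_n);\,K_n=k\big)
=\frac{C_{nk}}{k!}\,[z^n]W_n(z)^k .
\end{equation}
\end{theorem}

This is Kolchin's classical representation \cite[Theorem 1.2]{Pit} in
generating function form. To recover the formula in Theorem 2.1 of \cite{MS},
replace $\nu$ by $\nu/k$, cut the series off at $j=n$, normalise it to a
probability generating function, divide by the case $\nu=0$, and centre. The
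terms with $j>n$ have no effect on \eqref{mgf}. We keep them because the full
series has a closed form in the next section when $\nu=0$.

\section{The Two-Parameter Pitman-Yor Model}\label{py}

Fix $0<\alpha<1$ and $\theta>-\alpha$. The Pitman-Yor sampling formula is
\eqref{gibbs} with
\begin{equation}\label{PYdef}
q_j=\frac{\alpha\Gamma(j-\alpha)}{j!\,\Gamma(1-\alpha)},\qquad
C_{nk}=\kappa\,\frac{n!\,\Gamma(k+\theta/\alpha)}{\Gamma(n+\theta)},\qquad
\kappa=\frac{\Gamma(\theta+1)}{\alpha\Gamma(\theta/\alpha+1)}.
\end{equation}
For $\theta\ne0$ we have $\kappa=\Gamma(\theta)/\Gamma(\theta/\alpha)$, which
is the form used in \cite{MS}. The $q_j$ are the Sibuya probabilities, and
the binomial series gives
\begin{equation}\label{Q}
Q(z):=\sum_{j\ge1}q_jz^j=1-(1-z)^\alpha,\qquad |z|\le1.
\end{equation}

Let $b=1/\Gamma(1-\alpha)$ and $\rho(y)=\alpha b\,y^{-\alpha-1}$ for $y>0$.
We write $f_X$ for the continuous density of a random variable $X$. If $T$ is
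positive stable with $\EE e^{-sT}=e^{-s^\alpha}$, the Mittag-Leffler density
$g_\alpha$ is the density of $T^{-\alpha}$ \cite[Section 0.3]{Pit}. It and
its tilted version are
\begin{equation}\label{ML}
g_\alpha(x)=\alpha^{-1}x^{-1-1/\alpha}f_T(x^{-1/\alpha}),\qquad
g_{\alpha,\theta}(x)=\alpha\kappa\,x^{\theta/\alpha}g_\alpha(x),\qquad x>0.
\end{equation}
Let $Y_x^{(\nu,f)}$ be infinitely divisible with characteristic function (cf)
\begin{equation}\label{Ycf}
\EE e^{\rmi\tau Y_x^{(\nu,f)}}
=\exp\Big(x\int_0^1(e^{\rmi\tau y}-1)e^{\nu f(y)}\rho(y)\rmd y\Big),
\end{equation}
and write $Y_x^{(0)}$ when $\nu=0$. Finally, set
$\bff_n=(f(j/n))_{1\le j\le n}$ and
\begin{equation}\label{R}
R_n=n^\alpha\sum_{j=1}^nq_j\big(e^{\nu f(j/n)}-1\big),\qquad
R=\int_0^1\big(e^{\nu f(y)}-1\big)\rho(y)\rmd y .
\end{equation}
The integral $R$ converges absolutely under the condition
\begin{equation}\label{ig}
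\int_0^1y^{-\alpha-1}|f(y)|\rmd y<\infty.
\end{equation}

\begin{theorem}\label{main}
In the Pitman-Yor model, let $f$ satisfy \eqref{class}, and let $\nu\in\R$,
$x>0$ and $k=\lf xn^\alpha\rf$.

\smallskip\noindent{\rm(i)} The variable $Y_x^{(\nu,f)}$ has support
$[0,\infty)$. It has a continuous density, positive on $(0,\infty)$, given by
the absolutely convergent integral
\begin{equation}\label{inv}
f_{Y_x^{(\nu,f)}}(y)=\frac1{2\pi}\int_{-\infty}^\infty
e^{-\rmi\tau y}\,\EE e^{\rmi\tau Y_x^{(\nu,f)}}\rmd\tau .
\end{equation}

\noindent{\rm(ii)} As $n\to\infty$,
\begin{equation}\label{asym}
n^\alpha\EE\big(\exp(\nu\bff_n^T\bfM_n);\,K_n=k\big)\sim
\Big(1+\frac{R_n}{n^\alpha}\Big)^{k}\,
\frac{f_{Y_x^{(\nu,f)}}(1)}{f_{Y_x^{(0)}}(1)}\,g_{\alpha,\theta}(x).
\end{equation}

\noindent{\rm(iii)} Assume also \eqref{ig}. Then
\begin{equation}\label{lim}
\lim_{n\to\infty}n^\alpha\EE\big(\exp(\nu\bff_n^T\bfM_n);\,K_n=k\big)
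=e^{xR}\,\frac{f_{Y_x^{(\nu,f)}}(1)}{f_{Y_x^{(0)}}(1)}\,g_{\alpha,\theta}(x)
\end{equation}
holds if and only if $R_n\to R$. In particular, it holds if $|f|$ is monotone
near $0$, and more generally if $|f|\le F$ for a nondecreasing function $F$
on $[0,1]$ which satisfies \eqref{ig}.
\end{theorem}

Formula \eqref{lim}, together with (i), is the conclusion of
\cite[Theorem 3.1]{MS}. There $f$ is required to satisfy \eqref{ig} and is
described as decreasing to $0$ at the origin. If this means monotonicity near
$0$, that theorem is contained in Theorem \ref{main}. If it means only
convergence to $0$, the statement has exceptions (see Remark (i) below), and
part (iii) covers exactly the cases in which it is true.

Taking $\nu=0$ gives Pitman's local limit theorem \cite[p.~72]{Pit},
\begin{equation}\label{llt}
\lim_{n\to\infty}n^\alpha\PP\big(K_n=\lf xn^\alpha\rf\big)
=g_{\alpha,\theta}(x),\qquad x>0,
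\end{equation}
which our proof does not assume. Division by \eqref{llt} yields conditional
limits. The next three results are Corollaries 3.1 and 3.2 and Theorem 3.2 of
\cite{MS}.

\begin{corollary}\label{power}
Let $f(y)=y^p$ with $p>\alpha$. For $\nu\in\R$ and $x>0$,
\[
\lim_{n\to\infty}
\EE\big(\exp(\nu\bff_n^T\bfM_n)\,\big|\,K_n=\lf xn^\alpha\rf\big)
=\frac{f_{Y_x^{(\nu,f)}}(1)}{f_{Y_x^{(0)}}(1)}
\exp\Big(\frac{\alpha bx}{p}\int_0^1(e^{\nu t}-1)t^{-\alpha/p-1}\rmd t\Big).
\]
\end{corollary}

To count large blocks, take $0<\lambda\le\mu\le1$ and, with $M_{0n}=0$, put
\[
S_n^{\lambda,\mu}=\sum_{j=\lf\lambda n\rf}^{\lf\mu n\rf}M_{jn},\qquad
c=\int_\lambda^\mu\rho(y)\rmd y=b(\lambda^{-\alpha}-\mu^{-\alpha}).
\]
Let $H_\ell$ be a sum of $\ell$ independent variables with density $\rho/c$
on $[\lambda,\mu]$, with $H_\ell=0$ if $\ell=0$ or $c=0$. Let
$\widetilde Y_x$ be independent of $H_\ell$, with cf
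\begin{equation}\label{tilde}
\EE e^{\rmi\tau\widetilde Y_x}=\exp\Big(x\int_{(0,1]\setminus[\lambda,\mu]}
(e^{\rmi\tau y}-1)\rho(y)\rmd y\Big).
\end{equation}

\begin{corollary}\label{count}
For $0<\lambda\le\mu\le1$, $x>0$ and integers $\ell\ge0$,
\begin{equation}\label{cond}
\lim_{n\to\infty}\PP\big(S_n^{\lambda,\mu}=\ell\,\big|\,K_n=\lf xn^\alpha\rf\big)
=P_\ell(x):=\frac{(xc)^\ell e^{-xc}}{\ell!}\,
\frac{f_{\widetilde Y_x+H_\ell}(1)}{f_{Y_x^{(0)}}(1)},
\end{equation}
and $\sum_{\ell\ge0}P_\ell(x)=1$.
\end{corollary}

Fourier inversion turns \eqref{cond} into formula (3.9) of \cite{MS}, where
the cf \eqref{tilde} is written as a product of three factors. For the
unconditional law, let $(Y_t(\alpha,\lambda))_{t\ge0}$ be a driftless
subordinator with L\'evy density $\alpha y^{-\alpha-1}$ on $(0,\lambda]$,
independent of $H_\ell$.

\begin{theorem}\label{marg}
Let $0<\lambda<1$ and $\mu=1$. For integers $\ell\ge0$,
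\begin{equation}\label{uncond}
\lim_{n\to\infty}\PP\big(S_n^{\lambda,1}=\ell\big)
=\frac{\kappa\,c^\ell\,\Gamma(1-\alpha)^{\theta/\alpha+\ell}}{\ell!}
\int_0^\infty t^{\theta/\alpha+\ell-1}e^{-t\lambda^{-\alpha}}
f_{Y_t(\alpha,\lambda)+H_\ell}(1)\rmd t ,
\end{equation}
and these limits sum to $1$.
\end{theorem}

The untilted case $\nu=0$ has been studied in several ways. Peng and Zhou
\cite[Lemmas 2.1 and 2.2]{PZ} start from \eqref{mgf} and \eqref{Q} in that
case to obtain precise deviations for $K_n$. Local limit theorems for the
number of components in more general models are proved analytically by
Banderier, Kuba and Wallner \cite{BKW}, and through random walk estimates by
Stufler \cite[Theorem 3.13]{St1}. Stufler also obtains point process limits
for the large components, in \cite[Corollary 3.15]{St1} and
\cite[Theorem 3.1]{St2}.

Splitting a fixed component off each summand is an old device in local limit
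theory. It underlies McDonald's extraction of a Bernoulli part \cite{McD};
see also \cite{GW}. Inequality \eqref{key} applies this idea with the whole
Sibuya law as the fixed component, which gives the decay needed on the stable
scale. Support and positivity results like (i) are also classical
\cite{Sh,Tu}, and we include a direct argument for completeness.

\bigskip\noindent{\bf Remarks.} (i) Bounded variation, \eqref{class} and
\eqref{ig} do not imply \eqref{lim}, even for continuous $f$. For $m\ge1$,
let the graph of $f$ over $|y-2^{-m}|\le8^{-m}$ be a triangle with apex of
height $2^{-m\alpha/2}$ at $2^{-m}$. Let $f=0$ off these disjoint intervals.
Then $f$ is continuous, $f(0)=0$, the total variation is
$2\sum_m2^{-m\alpha/2}<\infty$, and the integral in \eqref{ig} is at most
$\sum_m8^{-m}4^{m+1}<\infty$. For $\nu>0$ and $n=2^m$, the term $j=1$ in
\eqref{R} gives $R_n\ge\alpha\nu n^{\alpha/2}$. By \eqref{asym}, the sequence
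on the left of \eqref{lim} tends to infinity along these $n$. Thus the
passage from a sum to an integral in \cite[Lemma 4.2]{MS} needs a condition
such as the one in (iii).

(ii) Our proof shares exponential tilting and Fourier inversion with that of
\cite{MS}. The proof there verifies the convergence criteria for triangular
arrays, splits the inversion integral into three ranges, and estimates sine
and cosine sums separately on the middle range. It also quotes theorems on
infinitely divisible densities, and an identity for $g_\alpha$ from earlier
work. Here the first three steps are replaced by the limit \eqref{point} and
the inequality \eqref{key}, and the quoted facts are proved in Lemma
\ref{dens}. Beyond elementary analysis, Theorem \ref{main} needs only
Stirling's formula, inversion of an integrable cf, and Campbell's formula for
a Poisson sum.

\section{Proofs}\label{proofs}

\noindent{\bf Proof of Theorem \ref{coef}:}
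By the multinomial theorem,
\[
[z^n]W_n(z)^k=k!\sum_{\bfm\in A_{kn}}\prod_{j=1}^n
\frac{(q_je^{\nu u_{jn}})^{m_j}}{m_j!}.
\]
Multiply by $C_{nk}/k!$ and compare with \eqref{gibbs}. \qed

\subsection{Asymptotics for the moment generating function}

\noindent{\bf Proof of Theorem \ref{main}:}
Put $f=0$ on $(1,\infty)$ and take $u_{jn}=f(j/n)$ in \eqref{W}. By
\eqref{class},
\begin{equation}\label{array}
\sup_{j,n}|u_{jn}|<\infty,\qquad u_{jn}\to0\ \text{ for each }j,\qquad
u_{\lf ny\rf,n}\to f(y)\ \text{ for a.e. }y>0.
\end{equation}
The proof of (ii) uses only these properties. It therefore applies to any
$\bfu_n$ satisfying \eqref{array}, with $u_{jn}$ replacing $f(j/n)$ in $R_n$.

We will write sums as integrals. Set $q_0=0$ and
$\rho_n(y)=n^{1+\alpha}q_{\lf ny\rf}$. Stirling's formula gives
$q_j\sim\rho(j)$, and $\lf ny\rf\ge ny/2$ when $ny\ge1$. Hence, for a
constant $C$, all $y>0$ and any bounded sequence $(a_j)$,
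\begin{equation}\label{step}
\rho_n(y)\to\rho(y),\qquad \rho_n(y)\le C\rho(y),\qquad
n^\alpha\sum_{j\ge1}q_ja_j=\int_0^\infty a_{\lf ny\rf}\rho_n(y)\rmd y .
\end{equation}
Let $D_n=W_n(1)=1+R_n/n^\alpha$. Since $\sum_jq_j=1$, dominated convergence
and \eqref{array} give $D_n\to1$. Define
\[
\Psi(\tau)=\int_0^\infty(e^{\rmi\tau y}-1)e^{\nu f(y)}\rho(y)\rmd y .
\]

\begin{lemma}\label{local}
Assume \eqref{array}, and let $x>0$ and $k=\lf xn^\alpha\rf$. Then
$e^{x\Psi}$ is integrable on $\R$, and
\[
\lim_{n\to\infty}nD_n^{-k}\,[z^n]W_n(z)^k
=p_x^{(\nu)}:=\frac1{2\pi}\int_{-\infty}^\infty
e^{-\rmi\tau+x\Psi(\tau)}\rmd\tau .
\]
\end{lemma}

\begin{lemma}\label{dens}
Under \eqref{class}, part {\rm(i)} of Theorem \ref{main} holds, and
\begin{equation}\label{ident}
p_x^{(\nu)}=e^{-bx}f_{Y_x^{(\nu,f)}}(1)>0,\qquad
p_x^{(0)}=\alpha x\,g_\alpha(x).
\end{equation}
\end{lemma}

Both lemmas are proved in the Appendix. By \eqref{PYdef} and Stirling's
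formula,
\[
n^{\alpha-1}\frac{C_{nk}}{k!}\sim\kappa\,n^{\alpha-\theta}k^{\theta/\alpha-1}
\to\kappa\,x^{\theta/\alpha-1}.
\]
So \eqref{mgf} and the two lemmas give
\[
n^\alpha\EE\big(\exp(\nu\bfu_n^T\bfM_n);\,K_n=k\big)
\sim D_n^k\,\kappa\,x^{\theta/\alpha-1}p_x^{(\nu)}
=D_n^k\,\frac{f_{Y_x^{(\nu,f)}}(1)}{f_{Y_x^{(0)}}(1)}\,g_{\alpha,\theta}(x),
\]
which is (ii).

Since $D_n\to1$, we have $k\log D_n=(x+o(1))R_n$. Thus $D_n^k\to e^{xR}$ if
and only if $R_n\to R$, which is the equivalence in (iii). Now suppose that
$|f|\le F$ as in (iii). By \eqref{step},
\[
R_n=\int_0^\infty\big(e^{\nu f(\lf ny\rf/n)}-1\big)\rho_n(y)\rmd y .
\]
On $(0,1]$ the integrand is bounded in modulus by a constant times $F\rho$,
because $f$ is bounded and $F(\lf ny\rf/n)\le F(y)$. On $(1,\infty)$ it is
bounded by a constant times $\rho$. Dominated convergence gives $R_n\to R$.
Finally, if $|f|$ is monotone on $[0,\delta]$, take $F=|f|$ there and
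$F=\sup|f|$ on $(\delta,1]$. \qed

\subsection{Conditional and marginal limits}

\noindent{\bf Proof of Corollary \ref{power}:}
The function $y^p$ is increasing and satisfies \eqref{ig}. Divide \eqref{lim}
by \eqref{llt}, and substitute $t=y^p$ in $R$. \qed

\medskip\noindent{\bf Proof of Corollary \ref{count}:}
For $1\le j\le n$, let $u_{jn}$ be the indicator of
$\lf\lambda n\rf\le j\le\lf\mu n\rf$. This array satisfies \eqref{array} with
$f={\bf1}_{[\lambda,\mu]}$. Put $s=e^\nu$. By \eqref{step}, $R_n\to(s-1)c$.
With $\gamma(\tau)=\int_\lambda^\mu e^{\rmi\tau y}\rho(y)\rmd y$ we have
\[
\EE e^{\rmi\tau Y_x^{(\nu,f)}}
=e^{xs(\gamma(\tau)-c)}\,\EE e^{\rmi\tau\widetilde Y_x},\qquad
\gamma(\tau)^\ell=c^\ell\,\EE e^{\rmi\tau H_\ell},\qquad |\gamma(\tau)|\le c.
\]
In particular the cf of $\widetilde Y_x$ is integrable. By \eqref{asym} for
this array, \eqref{llt} and \eqref{inv},
\[
\EE\big(s^{S_n^{\lambda,\mu}}\,\big|\,K_n=\lf xn^\alpha\rf\big)\to
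\frac{e^{-xc}}{2\pi f_{Y_x^{(0)}}(1)}\int_{-\infty}^\infty
e^{-\rmi\tau}e^{xs\gamma(\tau)}\,\EE e^{\rmi\tau\widetilde Y_x}\rmd\tau
=\sum_{\ell\ge0}P_\ell(x)s^\ell
\]
for every $s>0$. The last step expands $e^{xs\gamma(\tau)}$ and integrates
termwise, which is allowed because $|\gamma|\le c$. Setting $s=1$ shows that
$\sum_\ell P_\ell(x)=1$. The continuity theorem for probability generating
functions now gives \eqref{cond}. \qed

\medskip\noindent{\bf Proof of Theorem \ref{marg}:}
The functions $h_n(x)=n^\alpha\PP(K_n=\lf xn^\alpha\rf)$ are probability
densities on $(0,\infty)$. So is $g_{\alpha,\theta}$, by the moment formula
$\int_0^\infty x^rg_\alpha(x)\rmd x=\Gamma(r+1)/\Gamma(r\alpha+1)$ for $r>-1$
\cite[Section 0.3]{Pit}. By \eqref{llt} and Scheff\'e's lemma,
$h_n\to g_{\alpha,\theta}$ in $L^1$. The conditional probabilities in
\eqref{cond}, taken to be $0$ where $h_n=0$, are bounded by $1$. Hence
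\[
\PP\big(S_n^{\lambda,1}=\ell\big)
=\int_0^\infty\PP\big(S_n^{\lambda,1}=\ell\,\big|\,K_n=\lf xn^\alpha\rf\big)
h_n(x)\rmd x\to\int_0^\infty P_\ell(x)g_{\alpha,\theta}(x)\rmd x .
\]
These limits sum to $1$ by Tonelli's theorem. By \eqref{ident} and
$b+c=b\lambda^{-\alpha}$,
\[
P_\ell(x)g_{\alpha,\theta}(x)=\frac{\kappa\,c^\ell}{\ell!}\,
x^{\theta/\alpha+\ell-1}e^{-bx\lambda^{-\alpha}}f_{\widetilde Y_x+H_\ell}(1).
\]
Since $\widetilde Y_x$ has the law of $Y_{bx}(\alpha,\lambda)$, the
substitution $t=bx$ gives \eqref{uncond}. \qed

\section{Appendix: Proofs of Lemmas}\label{app}

\noindent{\bf Proof of Lemma \ref{local}:}
Choose $\veps>0$ with $\veps\le e^{\nu u_{jn}}\le1/\veps$ for all $j$ and
$n$, and put $\phi_n(\tau)=W_n(e^{\rmi\tau/n})/D_n$. The coefficients of
$W_n$ are summable, so
\begin{equation}\label{fourier}
nD_n^{-k}\,[z^n]W_n(z)^k
=\frac1{2\pi}\int_{-\pi n}^{\pi n}e^{-\rmi\tau}\phi_n(\tau)^k\rmd\tau .
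\end{equation}
For fixed $\tau$, \eqref{array} and \eqref{step} give
\begin{equation}\label{point}
n^\alpha D_n\big(\phi_n(\tau)-1\big)
=\int_0^\infty\big(e^{\rmi\tau\lf ny\rf/n}-1\big)
e^{\nu u_{\lf ny\rf,n}}\rho_n(y)\rmd y\to\Psi(\tau),
\end{equation}
since the integrand is dominated by $C\veps^{-1}\min(2,|\tau|y)\rho(y)$. As
$D_n\to1$ and $k/n^\alpha\to x$, it follows that
$\phi_n(\tau)^k\to e^{x\Psi(\tau)}$.

It remains to dominate the integrand in \eqref{fourier}. The series
$W_n-\veps Q$ has nonnegative coefficients with sum $D_n-\veps$. Therefore
\begin{equation}\label{key}
|W_n(z)|\le D_n-\veps\big(1-|Q(z)|\big),\qquad |z|=1.
\end{equation}
The ratio $(1-|Q(e^{\rmi t})|)/|t|^\alpha$ is continuous for $0<|t|\le\pi$,
and is positive there because $q_1,q_2>0$. It tends to $\cos(\pi\alpha/2)>0$
as $t\to0$, because $Q(e^{\rmi t})=1-(-\rmi t)^\alpha+o(|t|^\alpha)$ by
\eqref{Q}. So the ratio has a lower bound $c_0>0$. Using \eqref{key},
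$D_n\le1/\veps$, and $k\ge xn^\alpha/2$ for large $n$, we obtain
\[
|\phi_n(\tau)|^k\le\big(1-\veps^2c_0|\tau|^\alpha n^{-\alpha}\big)^k
\le\exp\big(-\tfrac12\veps^2c_0x|\tau|^\alpha\big),\qquad|\tau|\le\pi n .
\]
This bound is integrable on $\R$ and also holds for the limit
$|e^{x\Psi(\tau)}|$. Dominated convergence in \eqref{fourier} finishes the
proof. \qed

\medskip\noindent{\bf Proof of Lemma \ref{dens}:}
We use Campbell's formula \cite[Section 3.2]{Ki}. If a Poisson process on
$(0,\infty)$ has intensity $r$ with $\int\min(1,y)r(y)\rmd y<\infty$, then
the sum $\Sigma$ of its points is almost surely finite,
$\EE\Sigma=\int yr(y)\rmd y$, and
$\EE e^{z\Sigma}=\exp\int(e^{zy}-1)r(y)\rmd y$ for $\operatorname{Re}z\le0$.

Take $r=xe^{\nu f}\rho$. The sum $Z$ of all the points has cf $e^{x\Psi}$,
and the sum $Y$ of the points in $(0,1]$ has the cf \eqref{Ycf}. The two
exponents differ by at most $2x\int_1^\infty\rho=2bx$ in modulus. By Lemma
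\ref{local}, both cfs are therefore integrable. So $Z$ and $Y$ have bounded
continuous densities given by Fourier inversion. This proves \eqref{inv} and
shows that $p_x^{(\nu)}=f_Z(1)$.

For a Borel set $B\subset[0,1]$, we have $Z\in B$ exactly when $Y\in B$ and
no point exceeds $1$. The last event is independent of $Y$ and has
probability $e^{-bx}$. By continuity, $f_Z(1)=e^{-bx}f_Y(1)$. When $\nu=0$,
Campbell's formula gives $\EE e^{-sZ}=e^{-xs^\alpha}$, so $Z$ has the law of
$x^{1/\alpha}T$. Then \eqref{ML} gives
$p_x^{(0)}=x^{-1/\alpha}f_T(x^{-1/\alpha})=\alpha xg_\alpha(x)$.

For the support, fix $y,\delta>0$ and an integer $m>y$. Choose a closed
interval $I\subset(0,1)$ containing $y/m$, of positive length less than
$\delta/m$. Choose $\eta\in(0,\min I)$ so small that the sum of the points in
$(0,\eta]$ has mean less than $\delta$. With positive probability that sum is
less than $\delta$ and, independently, $(\eta,1]$ contains exactly $m$
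points, all in $I$. In that case $|Y-y|<2\delta$. Hence $Y$ has support
$[0,\infty)$.

For positivity, let $h$ be the density of $Y_{x/2}^{(\nu,f)}$. By what we
have just proved, $h$ is bounded and continuous, and $\{h>0\}$ is open and
dense in $(0,\infty)$. By \eqref{Ycf} and the continuity of both sides,
\[
f_Y(y)=\int_0^yh(t)h(y-t)\rmd t\qquad\text{for every }y>0.
\]
Each factor in the integrand is positive on a dense open subset of $(0,y)$.
So is their product, and hence $f_Y(y)>0$. \qed

\end{document}
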